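# Clustering hypergraphs with categorical edge labels from co-occurrence counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Group interactions are often analyzed only through counts of how often small sets of nodes appear together. Amburg, Veldt, and Benson gave two algorithms of this kind for Categorical Edge Clustering with hyperedges of size $r$. Majority vote reads degrees and is an $r$-approximation. A clique reduction reads degrees and pair counts, and loses a factor $(r+1)/2$. We determine how far such methods can be improved.

Suppose an algorithm sees, for each category, the counts of all sets of at most $t$ nodes. We prove that its approximation ratio is at least $r/(2t^2)$, even with randomness, unlimited time, and only two categories. For $t\le\sqrt r$ and any number of categories, we give a polynomial-time algorithm with ratio $r/(2t^2)+O((r/t^2)^{2/3})$. The optimal ratio is therefore $(1+o(1))\,r/(2t^2)$ whenever $t=o(\sqrt r)$. This is asymptotically a factor of two below what the distortion of any surrogate objective can guarantee. The algorithm is deterministic for $t\ge2$, whereas for $t=1$ no deterministic algorithm beats majority vote. For maximizing satisfied hyperedges with $k$ categories and fixed $r$, the best randomized guarantee is $\Theta(k^{-1/2})$ for every $1\le t<r$.

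## 1 Introduction

A common first step in analyzing a hypergraph is to replace it with something smaller. Coauthorship data becomes a table of joint paper counts, and shopping data becomes a table of itemset frequencies. These summaries let us use tools built for graphs and tensors, but different hypergraphs can have the same summary. We would like to know how much this ambiguity costs in a given task.

We study this question for Categorical Edge Clustering, as formulated for hypergraphs by Amburg, Veldt, and Benson [2]. Each hyperedge has at most $r$ nodes and one of $k$ colors. The task is to color the nodes so that few hyperedges contain a node of the wrong color. With access to the hyperedges, the problem is solvable exactly for $k=2$ and within a factor of two in general [2].

The same paper gives two algorithms that need only counts. Majority vote uses the degree of each node in each color and has ratio $r$. A reduction to multiway cut replaces hyperedges with cliques and distorts the objective by at most $(r+1)/2$. These guarantees leave open whether the loss comes from the algorithms or from the information they discard.

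We answer this question for counts of every order $t=o(\sqrt r)$. An *order-$t$ algorithm* is told how many hyperedges of each color contain each set of at most $t$ nodes. We first construct two simple, $r$-uniform, two-colored hypergraphs that have the same counts but no good coloring in common. They show that every order-$t$ algorithm has ratio at least $r/(2t^2)$. In particular, no method that reads only the colored clique expansion can beat $r/8$, and matching the factor of two in [2] requires $t\ge\sqrt r/2$.

We then show that this lower bound has the right leading constant, which is the main technical work of the paper. The usual approach would be to minimize a surrogate objective computed from the counts, but every surrogate has distortion at least $r/t^2-1$. Our algorithm gains a factor of two over this barrier. It fixes the nodes whose color is clear and holds a weighted, randomized vote at the others. Once pair counts are available, the randomness can be removed. The table summarizes the bounds, with $R=r/t^2$.

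| Algorithms | Guarantee in [2] | Our lower bound | Upper bound |
|---|---|---|---|
| $t=1$, deterministic | $r$ | $r$ | $r$ (from [2]) |
| $t=1$, randomized | $r$ | $(r+1)/2$ | $r/2+1$ |
| $t=2$ | $(r+1)/2$ times a multiway cut ratio | $r/8$ | $r/8+O(r^{2/3})$ |
| $2\le t\le\sqrt r$ | as for $t=2$ | $R/2$ | $R/2+O(R^{2/3})$ |

In the last two rows, the lower bounds allow randomness and the upper bounds are deterministic.

We also examine two other objectives from [2]. If unlabeled hyperedges are allowed, the lower bound rises to $(r-1)/t^2-1$, so our factor-two gain depends on the labels. For edge satisfaction, counts of order $r-1$ are no more useful than degrees in the worst case, up to a factor depending only on $r$.

## 2 Preliminaries and related work

Let $G=(V,E,C,\ell)$ be a hypergraph with $k=|C|\ge2$ colors and labeling $\ell\colon E\to C$. Hyperedges have at most $r\ge2$ nodes and positive rational weights $w_e$. We write $E_c$ for the hyperedges of color $c$. Several hyperedges may have the same node set. We call $G$ *simple* if this does not happen and all weights are one.

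### 2.1 The objective and its projections

For a node coloring $Y$, let $Z_c(Y)=\{v: Y[v]\ne c\}$. A hyperedge $e\in E_c$ is a *mistake* if it meets $Z_c(Y)$. The objective $\operatorname{cost}(Y)$ is the total weight of mistakes, and $\mathrm{OPT}$ is its minimum.

The *order-$t$ projection* of $G$ consists of $V$, $C$, and the numbers
$$d_c(A)=\sum_{e\in E_c:\,A\subseteq e}w_e\qquad(c\in C,\ 1\le|A|\le t).$$
An order-$t$ algorithm receives $r$ and this projection, and returns a coloring. It has ratio $\alpha$ if $\mathbb E[\operatorname{cost}(Y)]\le\alpha\,\mathrm{OPT}$ for every $G$. Polynomial time means polynomial in $r$, $|V|$, $k$, and the encoding length of the nonzero counts.

Majority vote has order one. On $r$-uniform hypergraphs, the clique reduction of [2] has order two, since its edge weights are $\sum_c d_c(\{u,v\})/r$ and $d_c(\{v\})/r$. The graphs given to the chromatic correlation clustering baselines in [2] are also functions of the order-two projection.

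Our algorithms access the counts through the following fact.

**Lemma 2.1.** *Let $A,U\subseteq V$ with $|A|\le t$, and let $\varphi$ be a rational polynomial of degree at most $t-|A|$. If $A=\emptyset$, assume $\varphi(0)=0$. Then $\sum_{e\in E_c:\,A\subseteq e}w_e\,\varphi(|e\cap U|)$ can be computed from the order-$t$ projection in polynomial time.*

*Proof.* Expand $\varphi(j)$ in the basis $\binom js$. For $\varphi(j)=\binom js$, the sum equals $\sum_{B\subseteq U,\,|B|=s}d_c(A\cup B)$. This takes one pass over the nonzero counts, since a set $D\supseteq A$ with $D\setminus A\subseteq U$ arises from $\binom{|A\cap U|}{s-|D\setminus A|}$ choices of $B$. ∎

### 2.2 Relation to approximate inclusion–exclusion

The mistakes of color $c$ form a union of sets, one for each node of $Z_c(Y)$, and the counts are the weights of their intersections. Linial and Nisan [16] showed that estimating a union from its small intersections is a problem about polynomials, and analyzed it using Chebyshev polynomials.

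In our setting, let $\rho(r,t)$ be the least $\rho$ for which some polynomial $p$ of degree at most $t$ satisfies
$$p(0)=0,\qquad 1\le p(j)\le\rho\quad(j=1,\dots,r).\tag{1}$$
For example, $\rho(r,1)=r$. Given an optimal $p$, the projection determines
$$P(Y)=\sum_c\sum_{e\in E_c}w_e\,p(|e\cap Z_c(Y)|),\qquad \operatorname{cost}(Y)\le P(Y)\le\rho(r,t)\operatorname{cost}(Y).\tag{2}$$
Minimizing $P$ by exhaustive search is thus an order-$t$ algorithm with ratio $\rho(r,t)$.

The next two lemmas are standard, and we include proofs for completeness. The first uses the Markov inequality as in Nisan and Szegedy [17]. The second is the duality used in [16] and in work on bounded indistinguishability [4].

**Lemma 2.2.** $\rho(r,t)\ge r/t^2-1$.

*Proof.* We may assume $r\ge t^2$. Let $p$ satisfy (1), and let $D$ be the maximum of $|p'|$ on $[0,r]$. Since $p(1)-p(0)\ge1$, we have $D\ge1$. Every point of $[0,r]$ is within $1/2$ of an integer, so $p$ maps $[0,r]$ into $[-D/2,\rho+D/2]$.

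Markov's inequality says that a polynomial of degree at most $t$ mapping $[0,r]$ into an interval of length $h$ has $|p'|\le t^2h/r$ on $[0,r]$. Hence $D\le t^2(\rho+D)/r$, and $\rho\ge D(r/t^2-1)\ge r/t^2-1$. ∎

**Lemma 2.3.** *Let $1\le t\le r$ and $\rho=\rho(r,t)$. There are lists $\mathcal A$ and $\mathcal B$ of vectors in $\{0,1\}^r$, of a common length $m$ and possibly with repetitions, such that:*

1. *on any set of at most $t$ coordinates, each pattern occurs equally often in the two lists;*
2. *all members of $\mathcal A$ are nonzero, and exactly $m/\rho$ members of $\mathcal B$ are nonzero.*

*Proof.* Minimizing $\rho$ subject to (1) is a linear program in $\rho$ and the coefficients of $p$. Its dual has a rational optimal solution $\mu_j,\nu_j\ge0$, for $1\le j\le r$, with
$$\sum_j\mu_j=\rho,\qquad\sum_j\nu_j=1,\qquad\sum_j\mu_j\,j^s=\sum_j\nu_j\,j^s\quad(1\le s\le t).$$
Put $\mu_0=0$ and $\nu_0=\rho-1$. Then $\mu/\rho$ and $\nu/\rho$ are distributions with the same first $t$ moments.

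Draw $j$ from either one, and then draw a uniform vector with $j$ ones. Any $s\le t$ given coordinates are all one with probability $\mathbb E\binom js/\binom rs$, which is the same in both cases. Inclusion–exclusion extends this to all patterns. Clearing denominators gives the lists. ∎

For $r=3$ and $t=2$, the lists can be the four vectors of odd weight and the four of even weight.

### 2.3 Additional related work

For algorithms that read the hyperedges, Veldt [18] obtained the ratio $\min\{2-2/k,\,2-2/(r+1)\}$ with a matching integrality gap. Han and Veldt [11] gave a combinatorial $(2-2/k)$-approximation, and Crane et al. [9] studied the maximization version. To our knowledge, no lower bound for order-$t$ algorithms was known for this objective, and the guarantees of [2] for such algorithms had not been improved.

Ihler et al. [12] and Li and Milenkovic [15] studied how faithfully a graph can represent the cuts of a hyperedge. Our lower bounds apply to arbitrary computations on the counts. Other work asks when a hypergraph can be reconstructed from its projection [5, 19]. Yoon et al. [20] measured empirically how prediction accuracy grows with the order of the projection, and Bu et al. [6] examined whether hypergraph models benefit from information beyond the weighted clique expansion.

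## 3 Lower bounds with two categories

This section uses only two colors, red and blue. The problem is then solvable by a minimum cut when the hyperedges are known [2], so the losses below come entirely from the projection.

### 3.1 Two hypergraphs with the same projection

Fix $1\le t<r$, take the lists from Lemma 2.3, and put $M=2m$. The nodes are the triples
$$(i,\sigma,x)\in\{1,\dots,r\}\times\{\mathrm{core},\mathrm{red},\mathrm{blue}\}\times\mathbb Z_M.$$
We call $i$ the *position* of a node and $\sigma$ its *type*. For $z\in\{0,1\}^r$, a color $c$, and $x\in\mathbb Z_M^r$, define
$$e(z,c,x)=\{(i,\mathrm{core},x_i):z_i=1\}\cup\{(i,c,x_i):z_i=0\}.$$

Set $o_{\mathrm{red}}=0$ and $o_{\mathrm{blue}}=m$. To *build color $c$ from a list* $z^1,\dots,z^m$, add the hyperedge $e(z^h,c,x)$ with color $c$ for every $h$ and every $x$ with $\sum_i x_i\equiv h+o_c\pmod M$. This adds $N=mM^{r-1}$ hyperedges. We form two hypergraphs:

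- $G_1$ builds red from $\mathcal A$ and blue from $\mathcal B$.
- $G_2$ builds red from $\mathcal B$ and blue from $\mathcal A$.

Both are $r$-uniform. Both are simple, because a node set determines $x$, and $\sum_i x_i$ determines $h$ and $c$.

**Theorem 3.1.** *Let $1\le t<r$. Every order-$t$ algorithm, regardless of randomness or running time, has ratio at least*
$$\frac{\rho(r,t)+1}{2}\ \ge\ \frac{r}{2t^2},$$
*even on simple $r$-uniform hypergraphs with two colors.*

*Proof.* We first check that the projections agree. Consider a color $c$ and a set $A$ of $s\le t$ nodes. Its count is zero in both hypergraphs unless its nodes have distinct positions and types in $\{\mathrm{core},c\}$. In that case, $A$ prescribes $s$ coordinates of $z$ and $s$ coordinates of $x$. Since $s<r$, each list member with the prescribed pattern contributes $M^{r-1-s}$ to $d_c(A)$. The counts therefore agree by Lemma 2.3.

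Next, let $Y_0$ color the nodes of type blue with blue and all other nodes with red. Its mistakes are the blue hyperedges that contain a core node. Thus
$$\operatorname{cost}_{G_1}(Y_0)=N/\rho,\qquad\operatorname{cost}_{G_2}(Y_0)=N.\tag{3}$$
By symmetry, both hypergraphs have $\mathrm{OPT}\le N/\rho$.

Now take a nonzero member $z^h$ of either list. It generates $M^{r-1}$ red hyperedges in one hypergraph and $M^{r-1}$ blue hyperedges in the other. Choose $i$ with $z^h_i=1$, and any $i'\ne i$. Adding $m$ to $x_{i'}$ is a bijection from these red hyperedges to these blue ones. Paired hyperedges share the node $(i,\mathrm{core},x_i)$, so every coloring makes a mistake on at least one of them.

The two lists have $m+m/\rho$ nonzero members in total. Hence every coloring $Y$ satisfies
$$\operatorname{cost}_{G_1}(Y)+\operatorname{cost}_{G_2}(Y)\ge N+N/\rho.$$
The algorithm has the same output distribution on both inputs, so on one of them its expected cost is at least $\frac{\rho+1}2\cdot\frac N\rho$. Lemma 2.2 gives the second inequality in the statement. ∎

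Call a function $P$ of the projection and the coloring a *surrogate with distortion $D$* if $\operatorname{cost}(Y)\le P(Y)\le D\operatorname{cost}(Y)$ always holds. Both count-based algorithms in [2] are analyzed through surrogates.

**Corollary 3.2.**

1. *For $1\le t<r$, the least distortion of an order-$t$ surrogate is $\rho(r,t)\ge r/t^2-1$.*
2. *For $0<\varepsilon\le1/6$, the least order that permits ratio $1+\varepsilon$ with unlimited time is $\Theta(\min\{r,\sqrt{r\log(1/\varepsilon)}\})$.*

*Proof.* The first part follows from (2) and (3).

For the second, we use a result of Buhrman et al. [8]: for $0<\delta\le1/3$, the least degree of a polynomial within $\delta$ of OR on $\{0,1\}^r$ is $\Theta(\min\{r,\sqrt{r\log(1/\delta)}\})$. If order $t<r$ permits ratio $1+\varepsilon$, then $\rho(r,t)\le1+2\varepsilon$ by Theorem 3.1. So $p(z_1+\dots+z_r)$ is within $2\varepsilon$ of OR.

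Conversely, symmetrizing a polynomial within $\varepsilon/8$ of OR gives a univariate polynomial $\tilde p$ of no larger degree. Then $(\tilde p-\tilde p(0))/(1-\varepsilon/4)$ satisfies (1) with $\rho\le1+\varepsilon$, and we minimize (2). ∎

### 3.2 Majority vote is the best deterministic use of degrees

Degrees place no restriction on which nodes share a hyperedge. An adversary can therefore group the nodes after seeing the output of a deterministic algorithm.

**Theorem 3.3.** *Every deterministic order-one algorithm has ratio at least $r$, even on simple $r$-uniform hypergraphs with two colors.*

*Proof.* Take a set $X$ of $n$ nodes and, for each color $c$, a separate set $P_c$ of $(r-1)n$ padding nodes. Consider the hypergraphs in which $E_c$ partitions $X\cup P_c$ into $r$-sets for both colors. They all have the same projection, so the algorithm returns the same $Y$ on all of them. Let $X_c$ be the nodes of $X$ that $Y$ colors $c$.

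Choose $E_c$ as follows. Put each node of $X\setminus X_c$ in its own hyperedge with $r-1$ nodes of $P_c$. List the remaining nodes of $X\cup P_c$ with $X_c$ first, and cut the list into consecutive $r$-sets. A hyperedge of color $c$ without padding lies inside $X_c$, so the result is simple.

The coloring $Y$ makes at least $n$ mistakes. Now swap its colors on $X$ and give $P_c$ the color $c$. The only mistakes of color $c$ are then the $\lceil|X_c|/r\rceil$ hyperedges that meet $X_c$. Hence $\mathrm{OPT}\le n/r+2$, and we let $n\to\infty$. ∎

### 3.3 Unlabeled hyperedges

Amburg et al. also propose allowing unlabeled hyperedges, which are mistakes when their nodes do not all have the same color. We let the projection count these as one additional category. This extension asymptotically doubles our lower bound.

**Theorem 3.4.** *Let $1\le t<r$. On weighted $r$-uniform hypergraphs with two colors and unlabeled hyperedges, every order-$t$ algorithm has ratio at least $\rho(r-1,t)\ge(r-1)/t^2-1$.*

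*Proof.* Apply Lemma 2.3 with $r-1$ coordinates, and append a zero to every vector. Take disjoint blocks $B_0,\dots,B_n$, each with $r$ numbered nodes. Make each block a hyperedge of weight $m$, with $B_0$ red, $B_n$ blue, and the others unlabeled.

We link $B_{i-1}$ to $B_i$ using one of the lists. For each member $z$, add an unlabeled hyperedge of weight one. It takes its $j$th node from $B_i$ if $z_j=1$ and from $B_{i-1}$ otherwise. Let $H_h$ use $\mathcal B$ on link $h$ and $\mathcal A$ on all other links. The hypergraphs $H_1,\dots,H_n$ have the same projection. Switching from red to blue at link $h$ costs $m/\rho(r-1,t)$ in $H_h$.

Fix a coloring. If some block is a mistake, the cost is at least $m$ in every $H_h$. Otherwise the blocks are monochromatic, and the color changes across some link $i$. All $m$ hyperedges of that link are then mistakes in $H_h$ for $h\ne i$. In both cases the average cost over $h$ is at least $(1-1/n)m$. The same holds in expectation for a random coloring, and we let $n\to\infty$. ∎

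## 4 Algorithms for any number of categories

We return to fully labeled hypergraphs and match Theorem 3.1 for arbitrary $k$. Throughout the section, $Y^*$ is an optimal coloring, $E^*$ is its set of mistakes, and $Z_c^*=Z_c(Y^*)$.

### 4.1 A randomized vote

Randomizing close votes is known to reduce worst-case loss in metric social choice [3]. We use a rule suited to our objective.

Suppose node $v$ has a score $a_c(v)\ge0$ for each color. Let $c_1$ and $c_2$ have the largest and second largest scores. Put $\beta=a_{c_2}(v)/a_{c_1}(v)$, or $\beta=0$ if all scores vanish.

> **Vote.** If $\beta\le1/2$, choose $c_1$. Otherwise choose $c_1$ with probability $1/(2\beta)$, and $c_2$ with the remaining probability.

For the analysis, set $\xi_{c_1}(v)=\beta$ if $c_1$ is chosen and $\xi_{c_2}(v)=1/\beta$ if $c_2$ is chosen. Set $\xi_c(v)=0$ for every color that is not chosen. When the nodes of a set $O$ vote, define
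$$X_e=\sum_{v\in e\cap O}\xi_{\ell(e)}(v).$$

**Lemma 4.1.** *We have $0\le\xi_c(v)\le2$ and $\mathbb E[\xi_c(v)]\le1/2$. If the scores have the form $a_c(v)=\sum_{e\in E_c:\,v\in e}w_e\gamma_e$ with $\gamma_e\ge0$, then every outcome $Y$ of the votes satisfies*
$$\sum_{v\in O:\,Y[v]\ne Y^*[v]}a_{Y^*[v]}(v)\ \le\ \sum_{e\in E^*}w_e\gamma_eX_e.\tag{4}$$

*Proof.* The first two claims are immediate if $\beta\le1/2$. Otherwise $1/\beta<2$, and
$$\mathbb E[\xi_{c_1}(v)]=\frac12,\qquad\mathbb E[\xi_{c_2}(v)]=\frac12-\frac{(1-\beta)^2}{2\beta^2}.$$

If $v$ chooses $c$, then $\xi_c(v)a_c(v)$ equals the largest score among the other colors. So when $c\ne Y^*[v]$,
$$a_{Y^*[v]}(v)\le\sum_{e\in E_c:\,v\in e}w_e\gamma_e\,\xi_c(v).$$
Every hyperedge in this sum is a mistake of $Y^*$. Summing over $v$ gives (4). ∎

**Proposition 4.2.** *Voting at every node with scores $a_c(v)=d_c(\{v\})$ is an order-one algorithm with ratio $r/2+1$.*

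*Proof.* A mistake of $Y$ outside $E^*$ contains a node $v$ with $Y[v]\ne Y^*[v]$, and has color $Y^*[v]$. So (4) with $\gamma_e=1$ gives $\operatorname{cost}(Y)\le\mathrm{OPT}+\sum_{e\in E^*}w_eX_e$. Finally, $\mathbb E[X_e]\le r/2$. ∎

The loss here arises because one mistake of $Y^*$ can influence $r$ votes. With higher-order counts, we can discount hyperedges that contain many voters.

### 4.2 Two polynomials

For the rest of the section, assume $1\le t\le\sqrt r$ and put $R=r/t^2\ge1$. We need two polynomials. The first supplies the discount and is a rescaled Fejér kernel. The second is less accurate but concave, and will decide which nodes vote.

**Lemma 4.3.** *There are explicit rational polynomials $q$ and $g$ with the following properties on $[0,r]$.*

1. *The degree of $q$ is $t-1$, and*
$$0\le q(x)\le1,\qquad xq(x)\le R,\qquad q(x)\ge1-\frac{x}{3R}.$$
2. *The degree of $g$ is at most $\max\{1,t-1\}$. It is nondecreasing and concave, and*
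$$g(0)=0,\qquad g(r)\le75R,\qquad g'(x)\ge1-\frac{2x}R,\qquad g(x)\ge\frac{\min\{x,R\}}4.$$

*Proof.* Let $T_t$ be the Chebyshev polynomial, so $T_t(\cos\theta)=\cos t\theta$. Define
$$q(x)=q_t(x)=\frac{r}{t^2}\cdot\frac{1-T_t(1-2x/r)}{2x}.$$
This is a polynomial of degree $t-1$, since $T_t(1)=1$. Substituting $x=r\sin^2\theta$ gives $xq(x)=R\sin^2t\theta\le R$ and
$$q(x)=\frac{\sin^2t\theta}{t^2\sin^2\theta}=\frac1{t^2}\Big|\sum_{a=1}^te^{2\mathrm{i}a\theta}\Big|^2=1-\frac2{t^2}\sum_{a,b=1}^t\sin^2((a-b)\theta).$$
Thus $0\le q\le1$. Using $|\sin n\theta|\le|n\sin\theta|$ and $\sum_{a,b}(a-b)^2=t^2(t^2-1)/6$, we get $q(x)\ge1-\frac{t^2}3\sin^2\theta=1-x/(3R)$.

If $t\le2$, then $g(x)=x$ has all the required properties. Otherwise let $s=\lfloor t/3\rfloor\ge t/5$ and $S=r/s^2$, so that $R\le S\le\min\{25R,r\}$. Put $\psi=q_s^3$, which has degree at most $t-3$. The first part, applied with $s$ in place of $t$, gives
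$$0\le\psi(u)\le\min\{1,(S/u)^3\}\ \text{ on }(0,r],\qquad\psi(u)\ge1-u/S\ \text{ on }[0,S].$$
Hence $I=\int_0^r\psi\ge S/2$. Define $g$ by
$$g(0)=0,\qquad g'(x)=\frac1I\int_x^r\psi(u)\,du.$$
It has degree at most $t-1$, and it is nondecreasing and concave on $[0,r]$. Also $g'(x)\ge1-x/I\ge1-2x/R$, and
$$g(r)=\frac1I\int_0^ru\psi(u)\,du\le\frac2S\Big(\frac{S^2}2+\int_S^\infty\frac{S^3}{u^2}\,du\Big)=3S\le75R.$$
Integrating the bound on $g'$ gives $g(x)\ge x/2$ for $x\le R/2$. Monotonicity then gives $g(x)\ge R/4$ for $x\ge R/2$. ∎

### 4.3 An algorithm based on discounted votes

Discounting is safe only if the hyperedges with many voters have small total weight. We arrange this with a first stage that fixes some nodes. It adapts the primal–dual method for submodular covering of Iwata and Nagano [13].

For each color $c$, define
$$F_c(A)=\sum_{e\in E_c}w_e\,g(|e\cap A|).$$
This function is monotone and submodular by Lemma 4.3, and we can evaluate it by Lemma 2.1. For $y_c\in\mathbb R^V$, write $y_c(A)=\sum_{v\in A}y_c(v)$.

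> **Algorithm 1 (discounted vote).**
>
> **Input:** $r$ and the order-$t$ projection. **Output:** a coloring $Y$.
>
> 1. Set $K=\lceil R^{1/3}\rceil$. For each color $c$, set $y_c=0$ and $U_c=\emptyset$.
> 2. For each node $v$ in turn:
>    - For each $c$, compute $\delta_c=\min_{A\ni v}\,(F_c(A)-y_c(A))$ and a minimizer $A_c$.
>    - Let $c_1$ maximize $\delta_c$, and let $\delta'=\max_{c\ne c_1}\delta_c$.
>    - For each $c$, set $y_c(v)=\min\{\delta_c,K\delta'\}$. If $y_c(v)=\delta_c$, replace $U_c$ by $U_c\cup A_c$.
>    - If $\delta_{c_1}>K\delta'$, *fix* $Y[v]=c_1$. Otherwise call $v$ *open*.
> 3. Write $j_e=|e\cap U_{\ell(e)}|$. Let the open nodes vote independently, with scores
> $$a_c(v)=\sum_{e\in E_c:\,v\in e}w_e\,q(j_e).$$

The algorithm does not know the individual numbers $j_e$, but it can compute the scores by Lemma 2.1. The next lemma records what the first stage achieves.

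**Lemma 4.4.** *After Step 2, $y_c\ge0$ and $y_c(A)\le F_c(A)$ for all $c$ and $A$, with equality for $A=U_c$. Every node not fixed to color $c$ lies in $U_c$. Moreover,*
$$\sum_cy_c(Z_c^*)\le75R\cdot\mathrm{OPT},\tag{5}$$
$$\sum_{e\in E}w_e\,g(j_e)\le150KR\cdot\mathrm{OPT}.\tag{6}$$

*Proof.* Each $y_c(v)$ is raised from zero by at most the smallest slack of a set containing $v$. So the inequalities $y_c(A)\le F_c(A)$ are maintained, and all slacks are nonnegative.

Call $A$ *tight* if $y_c(A)=F_c(A)$. A set added to $U_c$ is tight at that time, and it stays tight because $y_c$ never decreases. If $A$ and $B$ are tight, submodularity gives
$$y_c(A\cup B)+y_c(A\cap B)=F_c(A)+F_c(B)\ge F_c(A\cup B)+F_c(A\cap B),$$
so $A\cup B$ is tight. Hence $U_c$ is tight. If $v$ is not fixed to $c$, then $y_c(v)=\delta_c$, and so $v\in U_c$.

Only hyperedges of $E^*$ contribute to $F_c(Z_c^*)$, and each contributes at most $75Rw_e$. This proves (5).

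For every node $v$ and color $c$, we have $y_c(v)\le K\sum_{c'\ne c}y_{c'}(v)$. Indeed, $y_c(v)\le K\delta'$, while at least two colors have $y$-value at least $\delta'$ at $v$. Apply this with $c=Y^*[v]$ and sum over $v$ to obtain
$$\sum_ew_e\,g(j_e)=\sum_cF_c(U_c)=\sum_cy_c(U_c)\le\sum_cy_c(V)\le(K+1)\sum_cy_c(Z_c^*).$$
Now (6) follows from (5) and $K+1\le2K$. ∎

These constants are large, but they affect only lower-order terms. The leading term comes from the vote, where $O$ is the set of open nodes.

**Lemma 4.5.** *Every outcome $Y$ of Algorithm 1 satisfies*
$$\operatorname{cost}(Y)\le\Big(1+2400K^2+\frac{150R}K\Big)\mathrm{OPT}+\Big(1+\frac1K\Big)\sum_{e\in E^*}w_e\,q(j_e)X_e.$$

*Proof.* Call $e$ *crowded* if $j_e>R/(4K)$, and *light* otherwise. Let $\lambda_c(v)$ be the weight of light hyperedges of color $c$ that contain $v$. A light mistake of $Y$ outside $E^*$ contains a node $v$ with $Y[v]\ne Y^*[v]$, and has color $Y^*[v]$. Therefore
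$$\operatorname{cost}(Y)\le\mathrm{OPT}+\sum_{e\text{ crowded}}w_e+\sum_{v:\,Y[v]\ne Y^*[v]}\lambda_{Y^*[v]}(v).\tag{7}$$

*Crowded hyperedges.* Each has $g(j_e)\ge R/(16K)$ by Lemma 4.3. By (6), their total weight is at most $2400K^2\,\mathrm{OPT}$.

*Fixed nodes.* Suppose $v$ is fixed to $c_1$ and $Y^*[v]=c\ne c_1$. Then $v\in U_c$, and Lemma 4.4 gives
$$y_c(v)=y_c(U_c)-y_c(U_c\setminus\{v\})\ge F_c(U_c)-F_c(U_c\setminus\{v\})=\sum_{e\in E_c:\,v\in e}w_e\big(g(j_e)-g(j_e-1)\big).$$
Every term is nonnegative. For a light hyperedge, concavity gives $g(j_e)-g(j_e-1)\ge g'(j_e)\ge1/2$. So, with $\delta'$ as computed at $v$,
$$\lambda_c(v)\le2y_c(v)\le2\delta'=\frac2K\,y_{c_1}(v).$$
Since $v\in Z_{c_1}^*$, inequality (5) bounds the contribution of all fixed nodes to (7) by $(150R/K)\,\mathrm{OPT}$.

*Open nodes.* A light hyperedge has $q(j_e)\ge1-1/(12K)$, and all other hyperedges have $q(j_e)\ge0$. Hence $\lambda_c(v)\le(1+1/K)\,a_c(v)$. Applying (4) with $\gamma_e=q(j_e)$ gives the last term of the lemma. ∎

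**Theorem 4.6.** *For $1\le t\le\sqrt r$ and any number of colors, Algorithm 1 is a randomized order-$t$ algorithm with ratio $R/2+O(R^{2/3})$. The implied constant is absolute.*

*Proof.* Open nodes lie in every $U_c$, so $e$ contains at most $j_e$ of them. Thus $\mathbb E[X_e]\le j_e/2$ by Lemma 4.1. Since $j_eq(j_e)\le R$,
$$\sum_{e\in E^*}w_e\,q(j_e)\,\mathbb E[X_e]\le\frac R2\,\mathrm{OPT}.\tag{8}$$
Take expectations in Lemma 4.5, and use $R^{1/3}\le K\le2R^{1/3}$. ∎

### 4.4 Removing the randomness

A deterministic algorithm must control the sum in Lemma 4.5 without knowing $E^*$, or even $E$. Theorem 3.3 shows that degrees are not enough for this. With $t\ge2$, however, we can compute a weighted second moment of the deviations $X_e-\mathbb E[X_e]$. Keeping it small controls all subsets of hyperedges at once.

**Theorem 4.7.** *For $2\le t\le\sqrt r$ and any number of colors, there is a deterministic polynomial-time order-$t$ algorithm with ratio $R/2+O(R^{2/3})$.*

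*Proof.* Run Steps 1 and 2 of Algorithm 1 and compute the scores. The polynomial $\kappa(x)=g(x)/x$ has degree at most $t-2$ and is nonnegative on $[0,r]$. Define
$$\Phi=\sum_{e\in E}w_e\,\kappa(j_e)\big(X_e-\mathbb E[X_e]\big)^2.$$
With $\eta_c(v)=\xi_c(v)-\mathbb E[\xi_c(v)]$, expanding the squares gives
$$\Phi=\sum_c\ \sum_{u,v\in O}\eta_c(u)\,\eta_c(v)\sum_{e\in E_c:\,u,v\in e}w_e\,\kappa(j_e).\tag{9}$$
The innermost sums are computable by Lemma 2.1.

The votes are independent, and $\operatorname{Var}\xi_c(v)\le2\,\mathbb E[\xi_c(v)]\le1$. So $\operatorname{Var}X_e\le j_e$, and (6) gives
$$\mathbb E[\Phi]\le\sum_ew_e\,g(j_e)\le150KR\cdot\mathrm{OPT}.$$

Now decide the votes one at a time. Each has at most two possible outcomes, and we choose one that minimizes the conditional expectation of $\Phi$. We can compute this expectation because each term of (9) involves at most two votes. The final outcome has $\Phi\le\mathbb E[\Phi]$.

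If $j_e=0$, then $X_e=\mathbb E[X_e]=0$. If $j_e\ge1$, then Lemma 4.3 gives
$$q(j_e)^2\le q(j_e)\le\min\{1,R/j_e\}\le4\kappa(j_e).$$
By the Cauchy–Schwarz inequality,
$$\sum_{e\in E^*}w_e\,q(j_e)\,\big|X_e-\mathbb E[X_e]\big|\le\sqrt{\mathrm{OPT}\cdot4\Phi}\le\sqrt{600KR}\cdot\mathrm{OPT}.$$
This is $O(R^{2/3})\,\mathrm{OPT}$. Combining it with (8) and Lemma 4.5 proves the ratio. We check the running time below. ∎

**Computational considerations.** Step 2 performs $k|V|$ submodular function minimizations, each of which takes polynomial time [10]. Every $y_c(v)$ is an integer combination of values of the functions $F_{c'}$ and lies in $[0,F_c(\{v\})]$, so its encoding length stays polynomial. The scores and the coefficients in (9) take $O(k|V|^2)$ applications of Lemma 2.1. Both versions of the algorithm therefore run in polynomial time.

## 5 Edge satisfaction

The experiments in [2] also report *edge satisfaction*, the fraction of hyperedges that are not mistakes. Write $\operatorname{sat}(Y)$ for their total weight. An algorithm has *guarantee* $\gamma$ if $\mathbb E[\operatorname{sat}(Y)]\ge\gamma\operatorname{sat}(Y^*)$ on every input.

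When the hyperedges are known, guarantee $1/r$ is achievable in polynomial time for all $k$. This follows from the $r$-approximation of Abraham et al. [1] for welfare with rank-$r$ hypergraph valuations, by treating colors as bidders. We show that no projection of order below $r$ permits a positive guarantee independent of $k$. Our algorithm applies Kleinberg–Tardos rounding [14], in its exponential-clock form [7], to the degrees.

**Theorem 5.1.** *There is a randomized order-one algorithm with guarantee $1/\sqrt{rk}$. For $1\le t<r$, no order-$t$ algorithm has guarantee above $2^{t+1}/\lfloor\sqrt k\rfloor$, even on unweighted $r$-uniform hypergraphs in which a node set may occur with several colors. For fixed $r$, the best guarantee is thus $\Theta(k^{-1/2})$ at every order $t<r$.*

*Proof.* *The algorithm.* Let $W$ be the total weight, and write $d_c(v)=d_c(\{v\})$ and $d(v)=\sum_cd_c(v)$. With probability $1/2$, give all nodes one uniformly random color. This satisfies weight $W/k$ in expectation.

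Otherwise draw independent rate-one exponential variables $\tau_c$. Give each non-isolated node $v$ the color minimizing $\tau_c/d_c(v)$ among those with $d_c(v)>0$. A hyperedge $e\in E_c$ is satisfied if $\tau_{c'}>\tau_c\max_{v\in e}d_{c'}(v)/d_c(v)$ for all $c'\ne c$. This event has probability
$$\Big(\sum_{c'\in C}\max_{v\in e}\frac{d_{c'}(v)}{d_c(v)}\Big)^{-1}\ge\frac1{\sigma_e},\qquad\text{where }\ \sigma_e=\sum_{v\in e}\frac{d(v)}{d_c(v)}.$$
The hyperedges satisfied by $Y^*$ at any one node share a color, so $\sum_{e\notin E^*}w_e\sigma_e\le\sum_vd(v)\le rW$. By Cauchy–Schwarz, $\sum_{e\notin E^*}w_e/\sigma_e\ge\operatorname{sat}(Y^*)^2/(rW)$. Altogether,
$$\mathbb E[\operatorname{sat}(Y)]\ge\frac12\Big(\frac Wk+\frac{\operatorname{sat}(Y^*)^2}{rW}\Big)\ge\frac{\operatorname{sat}(Y^*)}{\sqrt{rk}}.$$

*The lower bound.* Let $n=\lfloor\sqrt k\rfloor$. Take $n$ disjoint blocks of $r$ numbered nodes, and give each block its own $n$ colors. Add shared nodes $s_1,\dots,s_{t+1}$. For a block $B$ and $J\subseteq\{1,\dots,t+1\}$, form $e(B,J)$ by replacing the $j$th node of $B$ with $s_j$ for each $j\in J$.

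In each block, choose one of its colors uniformly at random to be special. The special color receives the hyperedges $e(B,J)$ with $|J|$ even. Each other color of the block receives those with $|J|$ odd. A set of at most $t$ nodes leaves some position in $\{1,\dots,t+1\}$ unconstrained, so the projection does not depend on the choices. Coloring each block with its special color satisfies $n$ hyperedges.

Now fix any coloring. The hyperedge $e(B,\emptyset)$ is satisfied with probability at most $1/n$, so these hyperedges contribute at most one in expectation. For each nonempty $J$, at most one hyperedge $e(B,J)$ is satisfied over all blocks and colors. This is because the color of any $s_j$ with $j\in J$ determines both the color and the block. The expected satisfied weight is therefore at most $2^{t+1}$. The output of an order-$t$ algorithm is independent of the special colors, so the same bound applies to it. ∎

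## 6 Discussion

For $t=o(\sqrt r)$, Theorems 3.1, 4.6, and 4.7 show that clustering from order-$t$ counts costs a factor of $(1+o(1))\,r/(2t^2)$. This settles how far the two count-based algorithms of [2] can be improved. Majority vote is optimal among deterministic uses of degrees, and randomness halves its ratio up to an additive constant. The factor $(r+1)/2$ of the clique reduction can be reduced to $(1+o(1))\,r/8$ using colored pair counts, and no further.

Our results are worst-case statements, and we have run no experiments. The lower-order constants in Section 4 are large, and the examples of Theorem 3.1 have size at least exponential in $r$. Two quantitative questions remain open. When $t$ is comparable to $\sqrt r$ or larger, we place the optimal ratio between $(\rho(r,t)+1)/2$ and $\rho(r,t)$ but do not determine it. For edge satisfaction, we determine the dependence on $k$ but not the dependence on $r$ and $t$.
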